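# A Short Proof of the Nearly Optimal Sample Bound for Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Best-Set problem, a learner samples $n$ Gaussian arms in order to find the set of largest total mean in a given family $\mathcal F$. Chen, Gupta, Li, Qiao and Wang (2017) proved that
$$O\big(\mathsf{Low}\cdot\ln\delta^{-1}+\mathsf{Low}\cdot\ln\Delta^{-1}(\ln\ln\Delta^{-1}+\ln|\mathcal F|)\big)$$
samples suffice in expectation, where $\mathsf{Low}\cdot\ln\delta^{-1}$ is the instance lower bound and $\Delta$ is the smallest gap. Their proof combines an elimination algorithm, a verification stage, and a parallel simulation of infinitely many copies of both. We replace all three by a single loop, whose analysis rests on one moment bound and one deterministic invariant. The proof uses nothing beyond the Gaussian tail bound and Markov's inequality. It also removes the $\ln\ln\Delta^{-1}$ term.

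## 1 Introduction

Pure exploration asks how many noisy observations are needed to identify an optimal decision with prescribed confidence. In the combinatorial version, introduced by Chen, Lin, King, Lyu and Chen (2014), the observations concern single arms and the decisions are sets of arms.

**Definition 1.1 (Best-Set).** An instance consists of $n$ arms and a known family $\mathcal F$ of subsets of $[n]$. Sampling arm $i$ returns an independent draw from $\mathcal N(\mu_i,1)$, where $\mu_i$ is unknown. The task is to find the set $O\in\mathcal F$, assumed unique, that maximizes $\mu(A)=\sum_{i\in A}\mu_i$.

We assume $|\mathcal F|\ge2$. We also discard any arm that lies in all feasible sets or in none, since it affects no comparison. The *gap* of $A\in\mathcal F$ is $\Delta_A=\mu(O)-\mu(A)$, and $\Delta=\min_{A\ne O}\Delta_A$. The difficulty of an instance is measured by
$$\mathsf{Low}=\min\Big\{\sum_i\tau_i\;:\;\tau\in(0,\infty)^n,\quad\sum_{i\in O\triangle A}\frac1{\tau_i}\le\Delta_A^2\ \text{ for all }A\in\mathcal F\Big\},\tag{1}$$
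where $\triangle$ denotes symmetric difference.

### 1.1 Our Results

**Definition 1.2.** An algorithm is *$\delta$-correct* if, on every instance, it returns $O$ with probability at least $1-\delta$.

Chen, Gupta, Li, Qiao and Wang (2017), henceforth CGLQW, showed that for $\delta<0.1$ such an algorithm needs $\Omega(\mathsf{Low}\cdot\ln\delta^{-1})$ samples in expectation. Their main theorem is a nearly matching upper bound.

**Theorem 1.3 (CGLQW, Theorem 1.8).** *Some $\delta$-correct algorithm for Best-Set has expected sample complexity*
$$O\big(\mathsf{Low}\cdot\ln\delta^{-1}+\mathsf{Low}\cdot\ln\Delta^{-1}(\ln\ln\Delta^{-1}+\ln|\mathcal F|)\big).$$

Here logarithmic factors are read as being at least $1$. The bound also carries a tacit normalization, used in its original proof, that all gaps are at most $1$. Without some such condition it is false (Appendix A).

We prove a stronger statement, which covers arbitrary gaps as well. Let $U$ be the value of program (1) with every $\Delta_A^2$ replaced by $1$. This quantity lies between $n$ and $n^2$.

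**Theorem 1.4.** *Let $\delta\in(0,1)$ and $R=\ln(2+\Delta^{-1})$. Algorithm UpDown of Section 3 is $\delta$-correct. If all gaps are at most $1$, its expected sample complexity is*
$$O\big(\mathsf{Low}\cdot\ln\delta^{-1}+\mathsf{Low}\cdot R\ln|\mathcal F|\big).\tag{2}$$
*On an arbitrary instance, (2) holds with an additional $O\big(n(\ln\delta^{-1}+R)+U\ln|\mathcal F|\big)$ samples.*

This implies Theorem 1.3. Nothing is lost for large gaps either: by Appendix A, UpDown satisfies the bound of Theorem 1.3 on every class of instances on which the algorithm of CGLQW does.

**Comparison with previous proofs.** The proof of CGLQW (their Section 4 and Appendix A) has three layers.

1. Successive elimination at constant confidence produces a candidate.
2. A second sampling program, built from the elimination history, verifies the candidate. This keeps $\ln\delta^{-1}$ from being multiplied by the number of rounds.
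3. Infinitely many copies of the procedure run at different speeds and confidence levels. This raises the success probability and turns a conditional sample bound into an expected one.

Fiez, Jain, Jamieson and Ratliff (2019) analyze elimination alone, in the more general setting of transductive linear bandits. Katz-Samuels, Jain, Karnin and Jamieson (2020) refine this approach by replacing the union bound over $\mathcal F$ with a Gaussian width. In both works the sample bound holds only with probability $1-\delta$, and $\ln\delta^{-1}$ is multiplied by a logarithmic factor counting the rounds. So neither bound implies Theorem 1.3.

Our algorithm has one sampling program and one per-round confidence level, which depends on neither the round nor $\delta$. Its error probability, its duration and its expected cost all follow from the same moment bound.

### 1.2 Our Techniques

The second and third layers above are needed because a mistaken elimination is permanent. We make every decision reversible. Each set carries a *tolerance*, which governs how accurately it is compared with other sets. The tolerance rises when the set is beaten and falls otherwise. The tolerance of $O$ then decays geometrically, while that of any other set stays above a constant multiple of its gap, apart from short excursions. We stop when at most one small tolerance remains.

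In the analysis, a single number $Q_t$ bounds the remaining effect of all past estimation errors. It grows by a constant factor after an inaccurate round and shrinks after an accurate one, so its moments stay bounded.

Two ideas are borrowed. Designing the samples for all pairs of sets, and comparing that design with (1) by passing through $O$, is due to CGLQW. Letting a biased random walk repair its own errors, so that the number of scales and $\ln\delta^{-1}$ add rather than multiply, is the idea behind the noisy binary search of Feige, Raghavan, Peleg and Upfal (1994). Our contribution is the update and stopping rules that join these ideas, together with the invariant in Lemma 3.2.

### 1.3 Other Related Work

Designs for pairwise differences appear in the linear bandit work of Soare, Lazaric and Munos (2014). Exploration followed by verification was developed by Karnin (2016), and the parallel simulation comes from Chen and Li (2015). The computationally efficient algorithms of CGLQW and of Katz-Samuels et al. (2020) resemble ours in continuing to estimate poor sets at a coarse scale.

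Garivier and Kaufmann (2016) obtain the optimal constant as $\delta\to0$ for best-arm identification, and Jourdan, Mutný, Kirschner and Krause (2021) give asymptotically optimal algorithms for combinatorial families. For the finer gap-entropy bounds in best-arm identification, see Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026).

CGLQW also study efficient computation for implicitly given families, and a more general sampling problem. We do not revisit those results.

## 2 Preliminaries

For $a\in(0,\infty)^n$ and $A,B\in\mathcal F$, write
$$V_a(A,B)=\sum_{i\in A\triangle B}\frac1{a_i}.$$
This is nonincreasing in each $a_i$, and $V_{ca}=V_a/c$ for $c>0$. Since $A\triangle B\subseteq(O\triangle A)\cup(O\triangle B)$,
$$V_a(A,B)\le V_a(O,A)+V_a(O,B).\tag{3}$$

If $\hat\mu_i$ is the average of $m_i$ fresh samples of arm $i$, then $\hat\mu(A)-\hat\mu(B)$ is Gaussian with mean $\mu(A)-\mu(B)$ and variance $V_m(A,B)$. A Gaussian variable of variance $v$ falls more than $x>0$ below its mean with probability at most $e^{-x^2/(2v)}$.

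Every arm lies in some $O\triangle A$. Hence the constraints of (1) keep each coordinate away from zero, and the minimum is attained. Fix optimal solutions $\tau$ and $u$ of the programs defining $\mathsf{Low}$ and $U$. Each $u_i$ is at least $1$, and $(n,\dots,n)$ is feasible for the latter program, so $n\le U\le n^2$. If all gaps are at most $1$, then $\tau$ is feasible for that program too, and therefore
$$n\le U\le\mathsf{Low}.\tag{4}$$

## 3 A Nearly Optimal Algorithm for Best-Set

### 3.1 Algorithm

The tolerance of $A$ at the start of round $t$ is $\epsilon_t(A)$. Two sets are compared at the coarser of their tolerances,
$$\epsilon_t(A,B)=\max\{\epsilon_t(A),\epsilon_t(B)\}.$$

> **Algorithm UpDown.** Set $s=4+\ln|\mathcal F|$, $K=(4/\delta)^{1/s}$, and $\epsilon_0(A)=1$ for all $A\in\mathcal F$. For $t=0,1,2,\dots$:
>
> 1. If at most one set has $\epsilon_t(A)\le K2^{-t/2}$, return a set of smallest tolerance.
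>
> 2. Find $m\in(0,\infty)^n$ minimizing $\sum_im_i$ subject to
> $$V_m(A,B)\le\frac{\epsilon_t(A,B)^2}{8s}\qquad\text{for all }A,B\in\mathcal F.$$
> Take $\lceil m_i\rceil$ fresh samples of each arm $i$, and let $\hat\mu$ be the vector of their averages.
>
> 3. Call $A$ *beaten* if $\hat\mu(B)-\hat\mu(A)>\epsilon_t(A,B)$ for some $B\in\mathcal F$. Set
> $$\epsilon_{t+1}(A)=\begin{cases}4\epsilon_t(A)&\text{if $A$ is beaten,}\\ \max\{\epsilon_t(A)/4,\ 2^{-t-1}\}&\text{otherwise.}\end{cases}$$

We always have $\epsilon_t(A)\ge2^{-t}$, so a tolerance changes by a factor of at most $4$ in each round. For the analysis, imagine that Steps 2 and 3 continue after the algorithm returns, so that all variables are defined for every $t$.

### 3.2 Correctness

**Good rounds.** Call round $t$ *good* if
$$\hat\mu(O)-\hat\mu(A)\ge\Delta_A-\epsilon_t(O,A)\qquad\text{for all }A\in\mathcal F,\tag{5}$$
and *bad* otherwise. Define $Q_0=1$ and
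$$Q_{t+1}=\begin{cases}8Q_t&\text{if round $t$ is bad,}\\ \max\{Q_t/2,\ 1\}&\text{if round $t$ is good.}\end{cases}$$

**Lemma 3.1.** *For every $t$, $\mathbb E[Q_t^s]\le2$.*

*Proof.* Condition on the rounds before $t$, which determine $Q_t$, $\epsilon_t$ and $m$. By the Gaussian tail bound and a union bound over $A$, round $t$ is bad with probability at most $|\mathcal F|e^{-4s}=e^{-3s-4}$. Hence
$$\mathbb E[Q_{t+1}^s]\le1+\big(2^{-s}+8^se^{-3s-4}\big)\,\mathbb E[Q_t^s]\le1+\tfrac12\mathbb E[Q_t^s].$$
The lemma follows by induction. ∎

**Implications for the tolerances.** The next lemma is deterministic. It holds whichever rounds are bad.

**Lemma 3.2.** *For every $t$ and every $A\in\mathcal F$,*
$$\text{(a)}\quad\epsilon_t(O)\le2^{-t}Q_t,\qquad\qquad\text{(b)}\quad Q_t\,\epsilon_t(A)\ge\min\{\Delta_A/8,\ 2^t\}.$$

*Proof.* Both claims hold at $t=0$. Assume that they hold at $t$.

(a) If round $t$ is bad, then $\epsilon_{t+1}(O)\le4\epsilon_t(O)\le2^{-t-1}Q_{t+1}$. If it is good, then (5) shows that $O$ is not beaten, so
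$$\epsilon_{t+1}(O)\le\max\{2^{-t}Q_t/4,\ 2^{-t-1}\}=2^{-t-1}Q_{t+1}.$$

(b) If round $t$ is bad, the left side of (b) is multiplied by at least $8\cdot\frac14=2$. If $A$ is beaten, it is multiplied by at least $\frac12\cdot4=2$. The right side at most doubles, so (b) persists in both cases.

Otherwise the round is good and $A$ is not beaten. Then
$$\Delta_A-\epsilon_t(O,A)\le\hat\mu(O)-\hat\mu(A)\le\epsilon_t(O,A),$$
so $\epsilon_t(O,A)\ge\Delta_A/2$. The two update rules and (a) now give
$$Q_{t+1}\,\epsilon_{t+1}(A)\ge\tfrac14\max\{\epsilon_t(A),\ 2^{-t}Q_t\}\ge\tfrac14\epsilon_t(O,A)\ge\Delta_A/8.\qquad∎$$

**Probability of error.** If the algorithm returns a wrong set in round $t$, then $\epsilon_t(O)>K2^{-t/2}$. By Lemma 3.2(a), this forces $Q_t>K2^{t/2}$. By Markov's inequality and Lemma 3.1, the probability of a wrong answer is at most
$$\sum_{t\ge0}2K^{-s}2^{-st/2}\le\frac\delta2\sum_{t\ge0}2^{-t}=\delta.\tag{6}$$

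### 3.3 Sample Complexity

*Proof of Theorem 1.4.* We first bound the cost of round $t$. Let $a=64\tau+4^{-t}u$. By the feasibility of $\tau$ and $u$, and by Lemma 3.2(b), every $A\in\mathcal F$ satisfies
$$V_a(O,A)\le\min\{\Delta_A^2/64,\ 4^t\}\le Q_t^2\,\epsilon_t(A)^2.$$
By (3), $V_a(A,B)\le2Q_t^2\epsilon_t(A,B)^2$ for all $A,B$. Thus $16sQ_t^2a$ is feasible in Step 2. Rounding adds at most $n$ samples and $Q_t\ge1$, so round $t$ takes at most $c_tQ_t^2$ samples, where
$$c_t=n+1024\,s\,\mathsf{Low}+16\,s\,4^{-t}U.$$

Next, let $I_t$ be the indicator that the algorithm actually reaches Step 2 of round $t$. If $I_t=1$, then some $A\ne O$ has $\epsilon_t(A)\le K2^{-t/2}$. Lemma 3.2(b) then gives $Q_t^2\ge2^t/M$, where
$$M=\frac{K^2}{\min\{\Delta/8,\ 1\}^2}\ge1.$$
Consequently $I_t\le\min\{1,M2^{-t}\}\,Q_t^2$ always holds.

Since $s\ge4$, Lemma 3.1 gives $\mathbb E[Q_t^4]\le2$. The expected number of samples is therefore at most
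$$\sum_{t\ge0}c_t\,\mathbb E[I_tQ_t^2]\le2\sum_{t\ge0}c_t\min\{1,M2^{-t}\}\le2\,(n+1024\,s\,\mathsf{Low})(\log_2M+3)+43\,sU.$$
Now $\log_2M+3=O(s^{-1}\ln\delta^{-1}+R)$ and $s=\Theta(\ln|\mathcal F|)$. This proves the bound for arbitrary instances. When all gaps are at most $1$, (4) reduces it to (2).

Finally, each round takes at least one sample and the expected total is finite, so the algorithm stops almost surely. Together with (6), this shows that it is $\delta$-correct. ∎

## Appendix A: Instances with Large Gaps

This appendix concerns only the scope of Theorem 1.3. It is not used in the proof of Theorem 1.4.

**Where the normalization enters.** The sample complexity analysis in Section 4.4 of CGLQW uses that every set present in round $r$ has gap at most $2^{-(r-1)}$. In round $r=1$ all sets are present, so this requires all gaps to be at most $1$.

**It cannot simply be dropped.** Let $n\ge3$, $C=\{3,\dots,n\}$ and
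$$\mathcal F=\big\{C\cup\{1\},\ C\cup\{2\},\ \{1\}\big\}.$$
Take $\mu_1=0.01$, $\mu_2=0$ and $\mu_i=1$ for $i\in C$. Then $O=C\cup\{1\}$ and $\Delta=0.01$. The vector with $\tau_1=\tau_2=2\cdot10^4$ and $\tau_i=1/(n-2)$ on $C$ is feasible in (1), so $\mathsf{Low}\le40001$. For fixed $\delta$, the bound of Theorem 1.3 is thus a constant.

Now fix $i\in C$. Changing $\mu_i$ to $-n$ makes $\{1\}$ the unique optimum. It does not change the probability that an algorithm returns $C\cup\{1\}$ without sampling arm $i$. For a $\delta$-correct algorithm this probability is therefore at most $\delta$. On the original instance, such an algorithm samples arm $i$ with probability at least $1-2\delta$, and so it takes at least $(1-2\delta)(n-2)$ samples in expectation.

**The original algorithm also pays the additional terms.** The algorithm of CGLQW returns $O$ only after verifying it. The first family of constraints in their verification program requires $V_m(O,A)=O(1/\ln(|\mathcal F|/\delta))$ for all $A\in\mathcal F$. Their algorithm thus takes $\Omega(U\ln(|\mathcal F|/\delta))$ samples in expectation on every instance. Since $n\le U$, this covers the terms $n\ln\delta^{-1}$ and $U\ln|\mathcal F|$ in Theorem 1.4.

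The remaining term satisfies $nR=O(\mathsf{Low}\cdot R+U\ln|\mathcal F|)$. This is immediate if $\mathsf{Low}\ge n$. Otherwise $\Delta^{-2}\le\mathsf{Low}<n$, so $R\le\ln(2+\sqrt n)$, and there are two cases.

- If $n\le|\mathcal F|^4$, then $R=O(\ln|\mathcal F|)$, and $nR=O(U\ln|\mathcal F|)$.
- If $n>|\mathcal F|^4$, choose $A$ with $|O\triangle A|\ge n/|\mathcal F|$. The Cauchy–Schwarz inequality gives $U\ge|O\triangle A|^2\ge n^{3/2}$, and $nR=O(U)$.

Hence UpDown satisfies the bound of Theorem 1.3 on every class of instances on which the algorithm of CGLQW does.
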